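# Lower Bounds for Separated Continuous Linear Programs: the Exponent 1/2 for Multicommodity Flow with Holding Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Sethuraman showed how to drain a multicommodity network at cost $(1+\varepsilon)\mathsf{OPT}+\delta$ using about $\varepsilon^{-1/2}$ time intervals. We prove that when convex holding costs are given by oracles, the exponent $1/2$ is necessary even for estimating $\mathsf{OPT}$. For every $\gamma>0$, a randomized or quantum algorithm needs $\varepsilon^{-1/2+\gamma}$ queries on a path with $O_\gamma(\log\frac1\varepsilon)$ nodes and commodities. The bound is unconditional, and a deterministic algorithm matches its exponent for Lipschitz costs. For a single buffer, by contrast, randomization lowers the exponent to $2/5$. The proof makes a fluid network carry out the sum-check protocol.

For linear costs, we show that the Fleischer–Sethuraman bound on the number of breakpoints is tight up to a constant factor, logarithm included, on single-commodity instances with flow costs and storage bounds. We also show that a running time with exponent below $1/2$ would refute the Strong Exponential Time Hypothesis.

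## 1 Introduction

We study how the work needed to approximate a fluid control problem grows with the accuracy. Our main result determines the exponent of this growth when the holding costs are convex and given by oracles. We first state the problem and explain why a smaller exponent might be expected. We then review earlier work and list our results.

### 1.1 Problem description and formulation

A directed network has $n$ nodes, a sink $s$ with no outgoing arcs, and $K$ commodities. Commodity $k$ has supply $d_k^\circ(v)$ and storage bound $a_k(v)$ at node $v$. On arc $e$ it has finite capacity $\mu_k(e)$ and flow cost $c_k(e)\ge0$.

A *control* consists of flow rates $f_k(e,t)\ge0$ with $\sum_k f_k(e,t)/\mu_k(e)\le1$. Flow crosses arcs instantly. The resulting storage $d_k(v,t)$ must stay in $[0,a_k(v)]$, and all supply must reach $s$.

**The multiflow problem with holding costs (MHC)** is to minimize

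$$\sum_k\int_0^\infty\Big[\sum_e c_k(e)f_k(e,t)+\sum_{v\ne s} h_{k,v}(d_k(v,t))\Big]dt .$$

Each $h_{k,v}$ is convex and nondecreasing, with $h_{k,v}(0)=0$. The infimum is denoted $\mathsf{OPT}$. An *$(\varepsilon,\delta)$-estimate* is a number within $\varepsilon\,\mathsf{OPT}+\delta$ of $\mathsf{OPT}$.

### 1.2 Motivation

MHC is the fluid relaxation of a scheduling problem, and often only its value is needed. An algorithm that returns just the value need not visit every time interval.

Consider one unit of fluid behind one arc of unit capacity. Then $\mathsf{OPT}=\int_0^1h(x)\,dx$. Deterministic integration of a convex function takes order $\varepsilon^{-1/2}$ evaluations, but adaptive sampling takes only order $\varepsilon^{-2/5}$ [12]. One might hope for the same saving in a network, by solving a coarse discretization and sampling its error. We show that no method achieves this with polynomial dependence on the network size.

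### 1.3 Previous work and related problems

Pullan [13] and Weiss [15] gave algorithms for separated continuous linear programs without polynomial bounds on the running time. Fleischer and Sethuraman [7] gave a polynomial approximation scheme for MHC. For linear costs, their control has $O(\varepsilon^{-1/2}\log(T\,h^{\mathsf T}d^\circ/\delta))$ breakpoints. Here $T$ bounds the duration of an optimal control, and $h^{\mathsf T}d^\circ$ is the initial holding cost rate. They also extend the scheme to convex holding costs.

For randomized estimation of $\mathsf{OPT}$, we know of no earlier lower bound beyond the one inherited from integration. Oracle lower bounds of a different kind, for approximating an entire value function, appear in [8]. Disser and Skutella [6] prove NP-hardness for the exact average arrival time of an earliest arrival flow.

We use several known tools:

- the sum-check protocol [11];
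- the query lower bound for polynomial summation [10, 1] and the polynomial method [5];
- the expansion of a parabola in tent maps [16, 4];
- Zadeh's networks [17], in the form given in [6].

Algebraic protocols were brought to fine-grained hardness of approximation in [2].

### 1.4 Our Contribution

Theorem 4.4 shows that estimating $\mathsf{OPT}$ with convex oracle costs takes $\varepsilon^{-1/2+\gamma}$ queries, for every $\gamma>0$. It covers randomized and quantum algorithms. The network is a path of logarithmic length with no flow costs or storage bounds. Theorem 4.5 matches the exponent deterministically for Lipschitz costs.

The difficulty is as follows. Convexity limits a perturbation hidden in an interval of length $1/N$ to height about $N^{-2}$. If a buffer passes through that interval in time $1/N$, the cost changes by only $N^{-3}$. To reach the exponent $1/2$, many perturbations must act together, yet no small sample of them may reveal their effect. We let the perturbations encode a low-degree polynomial, and let the control act as a prover claiming that the polynomial sums to zero. The digits of the current time serve as the verifier's random challenges.

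Section 5 treats linear costs. Theorem 5.2 shows that the breakpoint bound of [7] is tight, using one commodity with flow costs and storage bounds. Theorem 5.3 gives a conditional lower bound on running time for paths with unit holding costs.

## 2 Preliminaries

### 2.1 Input form and size

Numerical data are rationals written in binary, and $|I|$ denotes their total length. A nonlinear holding cost is given by an oracle: the query $(k,v,x)$ returns the value and the right derivative of $h_{k,v}$ at $x$. We count queries in the worst case. Randomized and quantum algorithms must succeed with probability at least $2/3$.

A *tandem instance* is one whose network is a directed path ending at $s$, with positive capacities, no flow costs and no storage bounds.

### 2.2 Notation and Definitions

Logarithms are to base 2. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. For a vector $y$, let $y(S)=\sum_{\omega\in S}y_\omega$.

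An *$i$-cell* is one of the $2^i$ closed dyadic intervals of length $2^{-i}$ in $[0,1]$. Define

$$\zeta_0(t)=t,\qquad \zeta_i(t)=\min\{\zeta_{i-1}(t),\ 2^{1-i}-\zeta_{i-1}(t)\}.$$

By induction, $\zeta_i$ maps each $i$-cell onto $[0,2^{-i}]$ with constant slope $\pm1$. The sign alternates between adjacent cells.

Fix $L\ge1$. If $t$ is not a multiple of $2^{-L}$, let $\beta_i(t)$ be $0$ or $1$ according as the first or the second term attains the minimum. The bit $\beta_i$ distinguishes the two halves of each $(i-1)$-cell. Hence the prefixes $(\beta_1,\dots,\beta_i)$ correspond bijectively to the $i$-cells, and $\beta(t)$ is uniform on $\{0,1\}^L$ when $t$ is uniform.

For $z\in\mathbb R^L$, with the convention $z_0=t$, define the slacks

$$s_i^0=z_{i-1}-z_i,\qquad s_i^1=2^{1-i}-z_{i-1}-z_i .$$

At $z=\zeta(t)$ we have $s_i^{\beta_i(t)}=0$. The other slack is twice the distance from $t$ to the midpoint of its $(i-1)$-cell.

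## 3 Structure of the Hard Instances

The reduction passes through two auxiliary problems. Section 3.1 describes the first, a multistage linear program. Section 3.2 describes the second and realizes it in a tandem network. Section 3.3 shows how linear constraints can read the digits of time.

### 3.1 Staged programs

A *staged program* on $L$ bits consists of blocks and tests.

- A *block* $j$ has a finite nonempty alphabet $\Omega_j$ and a level $i(j)\in\{0,\dots,L\}$.
- A *test* consists of a partial assignment $\pi$ of the bits and an inequality $Y_j(S)\le Y_{j'}(S')$, where $S\subseteq\Omega_j$ and $S'\subseteq\Omega_{j'}$. It is *active* at $\beta\in\{0,1\}^L$ if $\beta$ extends $\pi$.

A *strategy* gives each block a probability vector $Y_j$ on $\Omega_j$ that depends only on the first $i(j)$ bits. Its $\mathrm{loss}(\beta)$ is the largest of $0$ and the differences $Y_j(S)-Y_{j'}(S')$ over active tests.

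A program may also have an *output block* and a *table* $\tau:\{0,1\}^{L-1}\to\Omega_{\rm out}$. In that case, set

$$\mathrm{miss}(\beta)=1-Y_{\rm out}(\{\tau(\beta_1,\dots,\beta_{L-1})\}).$$

Without a table, set $\mathrm{miss}=0$. The *value* $\mathrm{val}$ is the minimum over strategies of $\mathbb E[\mathrm{loss}+\mathrm{miss}]$, with $\beta$ uniform. The *size* is $\sigma=L+\sum_j|\Omega_j|+\#\text{tests}$.

**The sum-check program.** Fix positive integers $D,q,\Delta$, a power of two $B\ge\max(2\Delta,q)$, and a prime $p>B$. Let $H=\{0,\dots,q-1\}\subset\mathbb F_p$ and $L=D\log B+1$. Read the first $L-1$ bits as $r=(r_1,\dots,r_D)\in\{0,\dots,B-1\}^D$.

For $j\le D$, block $j$ has level $(j-1)\log B$. Its alphabet is the set of univariate polynomials $g$ over $\mathbb F_p$ of degree at most $\Delta$. In block 1 we allow only those with $\sum_{x\in H}g(x)=0$. The output block has level $L-1$ and alphabet $\mathbb F_p$.

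For every $j\le D$, $\rho\in\{0,\dots,B-1\}$ and $v\in\mathbb F_p$ there is a test, active when $r_j=\rho$:

$$Y_{j+1}\big(\{g:\textstyle\sum_{x\in H}g(x)=v\}\big)\le Y_j\big(\{g:g(\rho)=v\}\big).$$

For $j=D$, the left side is replaced by $Y_{\rm out}(\{v\})$.

**Lemma 3.1** *Let $P\in\mathbb F_p[x_1,\dots,x_D]$ have degree at most $\Delta$ in each variable, and let $\Sigma(P)=\sum_{x\in H^D}P(x)$. If $\Sigma(P)=0$, some strategy has zero loss and $Y_{\rm out}(\{P(r)\})=1$ for all $r$. Otherwise, every strategy satisfies*

$$\mathbb E[\mathrm{loss}+1-Y_{\rm out}(\{P(r)\})]\ge2^{-D-1}.$$

**Proof:** Let $G_j(x)=\sum_{x'\in H^{D-j}}P(r_1,\dots,r_{j-1},x,x')$. If $\Sigma(P)=0$, put all the mass of block $j$ on $G_j$ and all the output mass on $P(r)$. Every active test then holds.

Suppose $\Sigma(P)\neq0$. Set $e_j=\mathbb E[1-Y_j(\{G_j\})]$, $e_{D+1}=\mathbb E[1-Y_{\rm out}(\{P(r)\})]$ and $\bar e=\mathbb E[\mathrm{loss}]$. Since $G_1\notin\Omega_1$, we have $e_1=1$.

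Both $Y_j$ and $G_j$ are independent of $r_j$, and any $g\ne G_j$ differs from $G_j$ on at least half the values of $r_j$. The test with $v=G_j(r_j)$ therefore gives

$$e_j/2\le\mathbb E\,Y_j(\{g:g(r_j)\ne G_j(r_j)\})\le e_{j+1}+\bar e .$$

Thus $e_j+2\bar e\le2(e_{j+1}+2\bar e)$, and so $1\le2^D(e_{D+1}+2\bar e)$. □

### 3.2 Tracking problems

A *tracking problem* has variables $u\in\mathbb R^{n_1}$, endpoints $u^0,u^1\in[-1,1]^{n_1}$, and integrand

$$\Psi(t,u)=\alpha\cdot u+\sum_{m=1}^{n_2}\ell_m(t,u)^++\sum_{i=1}^{n_1}F_i(1-t+u_i^1-u_i).$$

The functions $\ell_m$ are affine. Each $F_i:\mathbb R\to\mathbb R_{\ge0}$ is convex and 1-Lipschitz, with $F_i(0)=0$. We require $F_i\equiv0$ whenever $\alpha_i\ne0$.

A continuous path $u:[0,1]\to\mathbb R^{n_1}$ is *admissible* if every $u_i(t)+t$ is nondecreasing. It is *regular* if it runs from $u^0$ to $u^1$, has piecewise linear 1-Lipschitz coordinates, and satisfies $\ell_m(t,u(t))\le0$ for all $m$ and $t$. Regular paths are admissible.

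**Lemma 3.2** *Suppose a tracking problem has a regular path. Let $\Gamma\ge2$ be at least twice the sum of the absolute values of all coefficients of $\alpha$ and the $\ell_m$, constant terms included. Let $0<\xi\le1$. In polynomial time one can construct a number $C_1$ and a tandem instance with $n_1+2n_2$ arcs and $2n_1+n_2$ commodities such that*

$$\inf_{u\ \rm admissible}\mathrm{cost}(u)\le\mathsf{OPT}\le(1+\xi)\inf_{u\ \rm regular}\mathrm{cost}(u),$$

*where $\mathrm{cost}(u)=C_1+\Gamma^{-1}\int_0^1\Psi(t,u(t))\,dt$. Regular paths have $\mathrm{cost}(u)\le3(n_1+n_2)$.*

*All holding costs are $h(x)=x$, except for one cost $x+F_i(x)/\Gamma$ for each nonzero $F_i$. Nothing else in the construction depends on the $F_i$.*

**Proof:** Divide $\alpha$, the $\ell_m$ and the $F_i$ by $\Gamma$, keeping the same names. Let $a_{m0}$ and $a_{mi}$ be the coefficients of $t$ and $u_i$ in $\ell_m$. At first we allow a commodity to cross an arc without using any capacity.

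The commodities are $P_i$, $N_i$ and $A_m$. The path has one arc for each of the following constraints, in this order:

$$\begin{aligned}
&(\mathrm I_i)&& f(P_i)+f(N_i)\le2,\\
&(\mathrm{II}_m)&& f(A_m)+\textstyle\sum_{i\ge1}\big(a_{mi}^+f(P_i)+a_{mi}^-f(N_i)\big)\le1-a_{m0}+\sum_{i\ge1}|a_{mi}|,\\
&(\mathrm{III}_m)&& f(A_m)\le1.
\end{aligned}$$

The supplies are:

- $1+u_i^1-u_i^0$ of $P_i$ and $1-u_i^1+u_i^0$ of $N_i$, at the tail of $\mathrm I_i$;
- $1+\ell_m(0,u^0)-\ell_m(1,u^1)$ of $A_m$, at the tail of $\mathrm{II}_m$;
- $-\ell_m(0,u^0)$ of $A_m$, at the tail of $\mathrm{III}_m$.

They are nonnegative because a regular path exists. The total supply of $A_m$ is $S_m=1-\ell_m(1,u^1)\in[1,\frac32]$.

Commodity $P_i$ pays $1-\alpha_i$ per unit stored at any node, and also pays $F_i$ of its storage at its initial node. All other commodities pay 1 per unit stored.

*Lower bound.* Given a control, let $X(k)$ be the amount of commodity $k$ delivered by time $t\le1$. Put

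$$u_i(t)=u_i^0+X(P_i)-t,\qquad E_i=2t-X(P_i)-X(N_i).$$

The path $u$ is admissible, and $E_i\ge0$ by arc $\mathrm I_i$. The linear cost rate of $P_i$ and $N_i$ together is

$$(2-\alpha_i)(1-t)-\alpha_iu_i^1+\alpha_iu_i(t)+E_i .$$

The amount of $P_i$ that has crossed $\mathrm I_i$ lies between $X(P_i)$ and $X(P_i)+E_i$. So its additional cost rate is at least $F_i(1-t+u_i^1-u_i(t))-E_i/2$.

Arcs $\mathrm{III}_m$ and $\mathrm{II}_m$ give, respectively,

$$X(A_m)\le t,\qquad X(A_m)\le t-\ell_m(t,u(t))+\textstyle\sum_i a_{mi}^-E_i .$$

Hence the cost rate of $A_m$ is at least $S_m-t+\ell_m^+-\sum_ia_{mi}^-E_i$.

Since $\sum_ma_{mi}^-\le\frac12$, each $E_i$ has a nonnegative coefficient in the sum of these bounds. The total rate is therefore at least $R(t)+\Psi(t,u(t))$, where

$$R(t)=\sum_i\big[(2-\alpha_i)(1-t)-\alpha_iu_i^1\big]+\sum_m(S_m-t).$$

For $t>1$, the rate is at least $R(t):=\sum_m(S_m-t)^+$. Take $C_1=\int_0^\infty R$.

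*Upper bound.* Let $u$ be regular. During $[0,1]$, send $P_i$ and $N_i$ straight to the sink at rates $1+u_i'$ and $1-u_i'$. Send $A_m$ to the tail of $\mathrm{III}_m$ at rate $1-\frac d{dt}\ell_m(t,u(t))$. From there, send it to the sink at rate 1 until time $S_m$.

The queue at $\mathrm{III}_m$ is $-\ell_m\ge0$ during $[0,1]$, and all capacity constraints hold. Every bound above is attained, so this control costs $\mathrm{cost}(u)$. Each pair $P_i,N_i$ contributes at most 3, and each $A_m$ at most $9/8$.

Finally, normalize each arc constraint to have right side 1, and replace its zero coefficients by $\xi/(2K)$. This only restricts the controls. The control above has rates at most 2, so it becomes feasible when slowed by the factor $1+\xi$. Slowing multiplies its cost by $1+\xi$. A change in the unit of $P_i$ turns its weight $1-\alpha_i$ into 1. □

### 3.3 Reading the digits of time

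Let $Z(t)=\sum_{i=1}^L2^{-i}\zeta_i(t)$. The next lemma shows that an objective with bounded coefficients holds $z$ close to $\zeta(t)$.

**Lemma 3.3** *For all $t\in[0,1]$ and $z\in\mathbb R^L$,*

$$-\sum_{i=1}^L2^{-i}z_i+\sum_{i=1}^L\big[(s_i^0)^-+(s_i^1)^-\big]\ \ge\ -Z(t)+2^{-L}\|z-\zeta(t)\|_\infty .$$

**Proof:** Let $e_i=\min(s_i^0,s_i^1)$ and $A_i=\sum_{j\le i}|e_j|$. The map $x\mapsto\min(x,2^{1-i}-x)$ is 1-Lipschitz. By induction, $|\zeta_i-z_i|\le A_i$ and $\zeta_i-z_i\ge e_i-A_{i-1}$. Therefore

$$\sum_i2^{-i}(\zeta_i-z_i)\ge\sum_i2^{-i}e_i-\sum_i(2^{-i}-2^{-L})|e_i|=2^{-L}A_L-\sum_i2^{1-i}e_i^- .$$

The claim follows because $e_i^-\le(s_i^0)^-+(s_i^1)^-$. □

## 4 The Query Complexity of Minimum Cost Control

We first embed a staged program in a tracking problem. Sections 4.2 and 4.3 then give the lower and upper bounds.

### 4.1 Embedding a staged program

Fix a staged program of size $\sigma$ and an integer $M>2$. Set

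$$\eta=\frac{2^{-L}}M,\qquad\lambda=\frac{2^{-L}\eta}{4\sigma},\qquad\theta=\frac1{40\sigma^2},\qquad p=|\Omega_{\rm out}|.$$

If the program has no table, omit every variable and term below that involves $o$, $\varphi$ or $\theta$.

**The hidden functions.** Let $\chi(t)$ be the distance from $t$ to the nearest multiple of $2^{-L}$. Write $\tau(t)$ for the table entry at $(\beta_1(t),\dots,\beta_{L-1}(t))$. For $v\in\Omega_{\rm out}$, define $\varphi_v(x)=0$ for $x\le0$, $\varphi_v'(x)=1$ for $x\ge1$, and

$$\varphi_v'(1-t)=1-t-(-1)^{\beta_L(t)}\chi(t)\,\mathbf 1[\tau(t)=v]\qquad(0\le t\le1).$$

The last term vanishes at multiples of $2^{-L}$ and is 1-Lipschitz. So $\varphi_v'$ is nondecreasing and 2-Lipschitz, with values in $[0,1]$. The sum $\Phi=\sum_v\varphi_v$ does not depend on $\tau$.

The last term also integrates to zero over each $(L-1)$-cell. This gives the following property.

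> **(Locality)** The numbers $\varphi_v(x)$ and $\varphi_v'(x)$ depend on at most one entry of $\tau$, whose position is determined by $x$.

Convexity and the Lipschitz bound give, for every vector $o$ and almost every $t$,

$$0\le\sum_v\varphi_v(1-t-o_v)-\Big[\Phi(1-t)-(1-t)\sum_vo_v+(-1)^{\beta_L(t)}\chi(t)\,o_{\tau(t)}\Big]\le\|o\|_2^2. \tag{1}$$

**The variables.** These are $z_1,\dots,z_L$, a pair $w_{j\omega},\bar w_{j\omega}$ for each $\omega\in\Omega_j$, one $o_v$ for each $v\in\Omega_{\rm out}$, and one further variable $u_*$. Abbreviate

$$y_{j\omega}=(w_{j\omega}-z_{i(j)})/\eta,\qquad\bar y_{j\omega}=(\bar w_{j\omega}+z_{i(j)})/\eta .$$

Let $\mathcal V$ be the following family of affine functions:

- (a) $0$ and each $-y_{j\omega}$;
- (b) $\pm(y_j(\Omega_j)-1)$ for each block;
- (c) each $\pm(y_{j\omega}-\bar y_{j\omega})$;
- (d) $y_j(S)-y_{j'}(S')-\eta^{-1}\sum_{i\in{\rm dom}\,\pi}s_i^{\pi(i)}$ for each test;
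- (e) $\frac1p-y_{{\rm out},v}-\eta^{-1}\big((-1)^bo_v+s_L^b\big)$ for each $v\in\Omega_{\rm out}$ and $b\in\{0,1\}$.

Let $V$ be their maximum. In each function, the coefficients of $t$ and the variables have absolute sum at most $4\sigma/\eta$. Hence $\lambda V$ is $2^{-L}$-Lipschitz in the maximum norm.

**The tracking problem.** The integrand is

$$\begin{aligned}\Psi={}&u_*-\sum_i2^{-i}z_i+\sum_{i,b}(-s_i^b)^++\sum_{\ell\in\mathcal V}(\lambda\ell-u_*)^+\\&+\Big(\sum_vo_v\Big)^++\theta\sum_v\varphi_v(1-t-o_v).\end{aligned}$$

At both endpoints, take $z=\zeta(t)$, $o=0$ and $u_*=\lambda V$. Take $w_{j\omega}=-\bar w_{j\omega}=\zeta_{i(j)}(\eta)$ at $t=0$, and $w_{j\omega}=-\bar w_{j\omega}=\zeta_{i(j)}(1-\eta)$ at $t=1$.

We have $n_1\le3\sigma$ and $n_2\le7\sigma$. Apart from $\sum_vo_v$, each $\ell_m$ has coefficients of absolute sum at most 3. So $\Gamma=50\sigma$ is valid in Lemma 3.2.

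Along a path, we write $y_j(t)$, $\bar y_j(t)$ and $V(t)$ for the values obtained **after replacing $z(t)$ by $\zeta(t)$**. The next lemma shows that a path with small $V$ must commit to each block before seeing the later bits.

**Lemma 4.1** *For every admissible path there is a strategy $Y$ such that, for almost every $t$ and all $j$,*

$$\|y_j(t)-Y_j(\beta(t))\|_1\le9\sigma V(t),\qquad \mathrm{loss}(\beta(t))\le19\sigma V(t).$$

**Proof:** Fix a block $j$ and an $i(j)$-cell. If $\zeta_{i(j)}$ has slope $-1$ there, admissibility makes every coordinate of $y_j$ nondecreasing on the cell. If the slope is $+1$, the same holds for $\bar y_j$. Call the monotone vector $y^\circ$. By (b) and (c),

$$\|y^\circ-y_j\|_1\le\sigma V,\qquad|y^\circ(\Omega_j)-1|\le2\sigma V.$$

Let $t^*$ minimize $V$ on the cell. For $t$ in the cell, monotonicity gives

$$\|y^\circ(t)-y^\circ(t^*)\|_1=|y^\circ(t)(\Omega_j)-y^\circ(t^*)(\Omega_j)|\le4\sigma V(t).$$

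Hence $\|y_j(t)-y_j(t^*)\|_1\le6\sigma V(t)$.

Set the negative entries of $y_j(t^*)$ to zero, then add or remove mass to make the total 1. By (a) and (b), this moves the vector by at most $3\sigma V(t^*)$. Use the result as $Y_j$ on this cell. This proves the first inequality.

For an active test, the slacks in (d) vanish. Its violation by $Y$ is therefore at most $V+18\sigma V$. □

Define

$$\psi(t)=-Z(t)+\theta\,\Phi(1-t)+\theta\eta\chi(t)\big(\tfrac1p-1\big),\qquad C_0=\int_0^1\psi(t)\,dt .$$

The number $C_0$ does not depend on the table. If there is no table, $C_0=-(1-4^{-L})/6$.

**Lemma 4.2** *Every admissible path has $\int_0^1\Psi\ge C_0+\lambda\,\mathrm{val}/(40\sigma)$. A regular path always exists. If $\mathrm{val}=0$, some regular path has $\int_0^1\Psi\le C_0+7\sigma\lambda/M$.*

**Proof:** *Admissible paths.* The terms of $\Psi$ containing $u_*$ sum to at least $\lambda\max_{\ell\in\mathcal V}\ell$. Replacing $z$ by $\zeta(t)$ changes this quantity by at most $2^{-L}\|z-\zeta(t)\|_\infty$, which is covered by the last term in Lemma 3.3.

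Next apply the lower bound in (1), the inequality $(\sum o_v)^+\ge\theta(1-t)\sum o_v$, and (e) with $b=\beta_L(t)$. We obtain

$$\Psi\ge\psi+\lambda V+\theta\eta\chi\cdot\big(1-y_{{\rm out},\tau(t)}-V\big).$$

Take the strategy of Lemma 4.1. The last bracket is at least $\mathrm{miss}-10\sigma V$, and $\theta\eta\chi\le\lambda/(20\sigma)$. Thus

$$\Psi\ge\psi+\frac{\lambda V}2+\theta\eta\chi\,\mathrm{miss}\ge\psi+\frac\lambda{38\sigma}\,\mathrm{loss}+\theta\eta\chi\,\mathrm{miss}.$$

On each $L$-cell, miss is constant and $\theta\eta\chi$ has mean $\lambda/(40\sigma)$. Integrating proves the first claim.

*Regular paths.* Take any strategy $Y$. Call $t$ *good* if $\chi(t)\ge\eta$. The other times form windows of total length $2/M$. Set $z=\zeta(t)$ throughout. At good times set

$$w_{j\omega}=\zeta_{i(j)}+\eta Y_{j\omega},\quad\bar w_{j\omega}=-\zeta_{i(j)}+\eta Y_{j\omega},\quad o_v=(-1)^{\beta_L}\eta\big(\tfrac1p-Y_{{\rm out},v}\big).$$

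Interpolate these variables linearly across the windows, using the prescribed endpoints. Finally, set $u_*=\lambda V(t)$.

For block $j$ there are three kinds of window.

- In a window inside an $i(j)$-cell, $\zeta_{i(j)}$ is linear and $Y_j$ is constant.
- In a window around an interior boundary of $i(j)$-cells, $\zeta_{i(j)}$ has equal values at the two ends. So $w$ and $\bar w$ change by at most $\eta$ over length $2\eta$.
- In the windows at 0 and 1, they change by at most $\eta$ over length $\eta$.

In each case, $w$ and $\bar w$ are 1-Lipschitz and $y,\bar y\in[-1,2]$. Also $\sum_vo_v=0$ and $\|o\|_2\le\eta$ throughout, so each $o_v$ is 1-Lipschitz. It follows that $V\le3\sigma$, and that $u_*$ is 1-Lipschitz with values in $[0,1]$. All $\ell_m$ are nonpositive, so the path is regular.

Now suppose that $Y$ has zero loss and zero miss. At a good time every nonzero slack is at least $2\eta$, so $V=0$. Hence $\int V\le6\sigma/M$.

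The quantity $(-1)^{\beta_L}o_{\tau(t)}$ equals $\eta(\frac1p-1)$ at good times. At other times it is within $2\eta$ of that value, and $\chi\le\eta$. The upper bound in (1) now gives $\Psi\le\psi+\lambda V+3\theta\eta^2$. Since $3\theta\eta^2\le\lambda/M$, the last claim follows. □

**Corollary 4.3** *Given a staged program and a rational $\nu\in(0,1]$, there are a tandem instance with $O(\sigma)$ nodes and commodities, a threshold, and a number $\varepsilon_0$ with*

$$1/\varepsilon_0=O(\sigma^6\,4^L\,\nu^{-2}),$$

*such that comparing any $(\varepsilon_0,\varepsilon_0)$-estimate with the threshold distinguishes $\mathrm{val}=0$ from $\mathrm{val}\ge\nu$.*

*The table affects only the $p$ holding costs $x+\theta\varphi_v(x)/\Gamma$. All other holding costs are $h(x)=x$. The explicit data, and the threshold if there is no table, are computable in polynomial time.*

**Proof:** Put $M=\lceil1120\sigma^2/\nu\rceil$, $\kappa=\lambda\nu/(160\sigma\Gamma)$ and $\xi=\varepsilon_0=\kappa/(100\sigma)$. Let $C=C_1+C_0/\Gamma$. Lemmas 3.2 and 4.2 give $C\le30\sigma$, and

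$$\mathrm{val}=0\ \Rightarrow\ \mathsf{OPT}\le(1+\varepsilon_0)(C+\kappa),\qquad\mathrm{val}\ge\nu\ \Rightarrow\ \mathsf{OPT}\ge C+4\kappa .$$

An estimate is below $C+2\kappa$ in the first case and above $C+3\kappa$ in the second. □

### 4.2 The lower bound

**Theorem 4.4** *For every $\gamma>0$ and all sufficiently small $\varepsilon$, there is a tandem instance with the following properties.*

1. *It has $O_\gamma(\log\frac1\varepsilon)$ nodes and commodities, and its explicit data have length polylogarithmic in $\frac1\varepsilon$.*
2. *All holding costs are $h(x)=x$, except for $O_\gamma(1)$ convex costs with slopes in $[1,2]$, which are given by oracles.*
3. *Any randomized or quantum algorithm that computes an $(\varepsilon,\varepsilon)$-estimate for every choice of these oracles makes at least $\varepsilon^{-1/2+\gamma}$ queries.*

**Proof:** Choose a positive integer $a$ with $a/(2a+6)>\frac12-\gamma$. Use the sum-check program with $q=2^a$, $\Delta=2(q-1)$, $B=4q$ and a fixed prime $p>B$. Its size is $O_a(D)$.

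Let the table be $\tau(r)=P(r)$, where $P$ has degree at most $\Delta$ in each variable. Apply Lemma 3.1 and Corollary 4.3 with $\nu=2^{-D-1}$. An estimate then decides whether $\Sigma(P)=0$, provided that

$$C_aD^6\,4^{(a+3)D}\le1/\varepsilon$$

for a suitable constant $C_a$. Take the largest such $D$.

We now use the argument of [10, 1]. Let $S\subset\mathbb F_p^D$ have fewer than $q^D$ points. By counting dimensions, some nonzero polynomial of degree less than $q$ in each variable vanishes on $S$. This polynomial is nonzero at some $x\in H^D$. Multiply it by the Lagrange polynomial that indicates $x$ within $H^D$, and rescale.

The result $P_S$ has degree at most $\Delta$ in each variable, vanishes on $S$, and has $\Sigma(P_S)=1$. Translation by $P_S$ shows that the uniform distributions on $\{P:\Sigma(P)=0\}$ and $\{P:\Sigma(P)=1\}$ induce the same distribution of values on $S$.

By Locality, the answer to a query depends on at most one table entry. So the acceptance probability of a randomized algorithm with $Q$ queries is a sum of functions of at most $Q$ entries each. For a quantum algorithm the same is true of each amplitude, by induction on the queries [5]. Its acceptance probability is then a sum of functions of at most $2Q$ entries each.

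If $2Q<q^D$, the algorithm accepts with the same probability under both distributions, a contradiction. Hence

$$Q\ge 2^{aD-1}=\varepsilon^{-a/(2a+6)+o(1)}. \qquad\square$$

**Remark.** The explicit input has polylogarithmic length. The theorem therefore excludes every query bound of the form $\mathrm{poly}(|I|,\log\frac1\delta)\,\varepsilon^{-c}$ with $c<\frac12$.

### 4.3 A matching upper bound

The upper bound uses interval bisection, as in the sandwich method [14]. Let $X$ be the total supply, $\mu_{\min}$ the smallest positive capacity, and $c_{\max}$ the largest flow cost.

**Theorem 4.5** *Suppose that a feasible instance of MHC has holding costs with slopes at most a given $\Lambda$. Put $T_1=X/\mu_{\min}$ and $U=X(nc_{\max}+\Lambda T_1)$. For $\varepsilon\le\frac14$, a deterministic algorithm obtains an $(\varepsilon,\delta)$-estimate with*

$$O\big(nK\,\varepsilon^{-1/2}\log^2(2+nKU/\delta)\big)$$

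*queries.*

**Proof:** Sending all supplies along simple paths at constant rates during $[0,T_1]$ shows that $\mathsf{OPT}\le U$.

Any control of cost at most $U$ has holding cost rate at most $\delta/(4T_1)$ at some time $t\le4T_1U/\delta$. Take its total flow after $t$, delete cycles, and send the rest at constant rates for time $T_1$. Storage falls linearly to zero, so this is feasible and adds at most $\delta/4$ to the cost. The new control ends by $T=T_1(1+4U/\delta)$.

Let $\delta'=\delta/(2nKT)$. For each cost $h$, bisect $[0,X]$ recursively until every interval $[x,x']$ satisfies

$$(h'(x')-h'(x))(x'-x)\le\varepsilon h(x)+\delta'. \tag{2}$$

The depth is $O(\log R)$, where $R=2+\Lambda X/\delta'$.

Suppose that neither $h+\delta'$ nor $h'+\delta'/X$ grows by more than the factor $1+\sqrt\varepsilon$ across an interval. Then the left side of (2) is at most

$$\sqrt\varepsilon\,(h(x')-h(x)+\delta')\le\varepsilon h(x)+(\varepsilon+\sqrt\varepsilon)\delta',$$

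so (2) holds. Both functions are monotone and vary by a factor of at most $R$. Hence only $O(\varepsilon^{-1/2}\log R)$ intervals are split at each depth. This gives the query bound.

By (2), the piecewise linear interpolant $\tilde h$ satisfies $h\le\tilde h\le(1+\varepsilon)h+\delta'$ and $\tilde h(0)=0$. The optimum with the costs $\tilde h$ thus lies between $\mathsf{OPT}$ and $(1+\varepsilon)(\mathsf{OPT}+\delta/4)+\delta/2$. Approximating it within $\delta/8$ needs no further queries. □

## 5 Linear Holding Costs

We now turn to explicit instances with linear costs. We consider first the size of a near-optimal control, then the time needed to estimate its cost.

### 5.1 The number of breakpoints

Let $C(r)$ be the piecewise linear interpolant of $r(r-1)/2$ at the integers. The following lemma is due to Disser and Skutella [6]. We include a short proof.

**Lemma 5.1** *There is a static network with $O(i+1)$ nodes and arcs whose maximum flow is $2^i$, and in which a cheapest flow of value $r$ costs $C(r)$.*

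**Proof:** For $i=0$, take one arc $(s_0,t_0)$ of capacity 1 and cost 0. For $i\ge1$, let $q=2^{i-1}$. Add arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ of cost 0, and arcs $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ of cost $q-\frac12$. All four have capacity $q$.

A flow of value $r$ can send $x$ through the old network exactly when $0\le x\le\min(r,2q-r)$. Its least cost is then $C(x)+(q-\frac12)(r-x)$, which decreases in $x$. At the largest $x$, this equals $C(r)$. □

**Theorem 5.2** *Let $0<\varepsilon\le1/900$ and $\delta>0$, and let $J\ge\log\frac1\varepsilon$ be an integer. There is a single-commodity instance with linear flow and holding costs, storage bounds, and $O(J\log\frac1\varepsilon)$ nodes and arcs, in which every piecewise constant control of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$ has at least*

$$\frac J{30\sqrt\varepsilon}\ \ge\ \frac1{90\sqrt\varepsilon}\log\frac{T\,h^{\mathsf T}d^\circ}\delta$$

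*breakpoints. Here $T$ is the duration of an optimal control.*

**Proof:** By scaling all costs, assume $\delta=1$. Let $Q$ be the least power of two with $Q^2\ge1/\varepsilon$. Take $J$ copies of the network of Lemma 5.1 with maximum flow $Q$, sharing only the sink.

In copy $j=0,\dots,J-1$, multiply the capacities by $2^{-j}$. Give its source supply $S=Q(Q+1)/2$ and holding cost $2^{-j}$ per unit. Forbid storage at the other nodes.

Write the outflow rate of source $j$ at time $2^jt$ as $2^{-j}\rho(t)$. Then $\rho\in[0,Q]$ and $\int\rho=S$. The cost of the copy is at least

$$\int_0^\infty[C(\rho)+t\rho]\,dt=QS+\int_0^\infty[C(\rho)-(Q-t)\rho]\,dt,$$

with equality if cheapest static flows are used.

The last integrand is minimized pointwise by $\rho^*(t)=\lceil Q-t\rceil^+$, and $\int\rho^*=S$. So $\rho^*$ is optimal. The minimum integrand is nonpositive, and hence $\mathsf{OPT}\le JQ^3$.

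We have $C(\rho)\ge\rho(\rho-1)/2$, with equality at integers. For $t\le Q$, the integrand therefore exceeds its minimum by at least

$$\tfrac12\big(\rho-Q+t-\tfrac12\big)^2-\tfrac18 .$$

If $\rho$ is constant on an interval of length $l$, this excess integrates to at least $l^3/24-l/8$. If $\rho$ has $N_j$ pieces in $[Q/2,Q]$, the excess cost of copy $j$ is thus at least $Q^3/(192N_j^2)-Q/16$.

In real time, these windows are $[2^{j-1}Q,2^jQ]$, and their interiors are disjoint. A control with $N$ breakpoints has $\sum_jN_j\le N+J$. By convexity, it meets the cost bound only if

$$\frac{Q^3J^3}{192(N+J)^2}\le\varepsilon JQ^3+1+\frac{JQ}{16}\le\frac98\,\varepsilon JQ^3 .$$

This gives $N+J\ge J/(15\sqrt\varepsilon)$, and so $N\ge J/(30\sqrt\varepsilon)$.

Finally, $T=2^{J-1}Q$ and $h^{\mathsf T}d^\circ\le2Q^2$. Hence $\log(T\,h^{\mathsf T}d^\circ)\le J+3\log Q\le3J$. □

### 5.2 Running time

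For explicit instances, we replace the table by blocks that compute it.

**Theorem 5.3** *Let $0<\gamma<\frac12$. Suppose that an $(\varepsilon,\varepsilon)$-estimate for tandem instances with all holding costs $h(x)=x$ can be computed in time $\mathrm{poly}(|I|)\,\varepsilon^{-1/2+\gamma}$. Then, for every fixed $w$, satisfiability of $w$-CNF formulas on $k$ variables can be decided in time $2^{(1-\gamma/2)k}\mathrm{poly}(k)$. The same implication holds for randomized algorithms.*

**Proof:** The sparsification lemma [9] writes the formula, in time $2^{\gamma k/4}\mathrm{poly}(k)$, as a disjunction of at most $2^{\gamma k/4}$ formulas in $w$-CNF with $O(k)$ clauses each. For a suitable constant $c$, at most $\gamma k/4$ variables in each of these occur more than $c$ times. Branch on those variables. It remains to decide, in time $2^{(1-\gamma)k}\mathrm{poly}(k)$, a formula with $m=O(k)$ clauses in which each variable occurs at most $c$ times. We may assume $m\ge1$.

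Split the variables into $D=\lceil k/a\rceil$ groups of constant size $a$, adding dummy variables if needed. Identify the assignments of a group with $H$, where $q=2^a$.

Interpolate the truth value of clause $l$ over $\mathbb F_p$ by a polynomial $R_l$. It involves at most $w$ groups and has degree less than $q$ in each. The product $P=\prod_lR_l$ has degree at most $\Delta=caq$ in each variable, and $\Sigma(P)$ is the number of satisfying assignments modulo $p$. Let $B$ be the least power of two with $B\ge2\Delta$.

Take the sum-check program with no table. Add blocks $U_0,\dots,U_{m-1}$ of level $L-1$, and let $U_m$ be the output block. The alphabet of $U_0$ is $\{1\}$, and the others have alphabet $\mathbb F_p$. For each $l$, each assignment of the coordinates of $r$ occurring in $R_l$, and each symbol $v$ of $U_{l-1}$, add the test

$$Y_{U_{l-1}}(\{v\})\le Y_{U_l}(\{vR_l(r)\}),$$

active under that assignment.

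These tests are satisfied by placing all mass on the partial products. For any strategy, they imply $1-Y_{\rm out}(\{P(r)\})\le m\cdot\mathrm{loss}$. By Lemma 3.1, the value is 0 if $\Sigma(P)=0$, and at least $\nu=2^{-D-1}/(m+1)$ otherwise.

Apply Corollary 4.3 for each of the first $aD$ primes above $B$. Their product exceeds $2^{aD}$, so the answers decide satisfiability. The primes are polynomial in $k$ and $\Delta$ is constant, so $\sigma=\mathrm{poly}(k)$. Therefore

$$\varepsilon_0^{-1/2}\le(2B)^D\,\mathrm{poly}(k)\le2^{(1+\log(8ca)/a)k}\,\mathrm{poly}(k).$$

For large enough $a$, the $(1-2\gamma)$-th power of this bound is at most $2^{(1-\gamma)k}\mathrm{poly}(k)$. In the randomized case, repeat each call $O(k)$ times and take the median. □

**Remark.** The conclusion of Theorem 5.3 contradicts the Strong Exponential Time Hypothesis, and the theorem is a lower bound only under that hypothesis. Bartlmae [3, Section 8] reports recent claimed refutations of the Exponential Time Hypothesis, which would also refute the strong form. We have not examined those claims. Theorems 4.4, 4.5 and 5.2 use no complexity hypothesis.

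## 6 Conclusions

Consider Lipschitz convex holding costs given by oracles, and allow factors polynomial in the input size and $\log\frac1\delta$. Then the exponent of $1/\varepsilon$ in the query complexity of estimating $\mathsf{OPT}$ is exactly $1/2$, for deterministic, randomized and quantum algorithms alike. For linear costs, no choice of time partition improves the worst-case breakpoint bound of [7] by more than a constant factor.

The networks in Theorem 4.4 grow logarithmically with $1/\varepsilon$. We do not know whether randomization lowers the exponent when the network is fixed and the constant may depend on it arbitrarily.

## References

[1] S. Aaronson and A. Wigderson, *Algebrization: a new barrier in complexity theory*, ACM Trans. Computation Theory, 1 (2009).

[2] A. Abboud, A. Rubinstein, and R. Williams, *Distributed PCP theorems for hardness of approximation in P*, in Proc. 58th FOCS, 2017.

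[3] S. Bartlmae, *Inapproximability of Euclidean Steiner tree*, arXiv:2611.24611, 2026.

[4] B. Beach, R. Hildebrand, and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optimization, 84 (2022).

[5] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001).

[6] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, arXiv:1311.5935.

[7] L. Fleischer and J. Sethuraman, *Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions*, Mathematics of Operations Research, 30 (2005), pp. 916–938.

[8] N. Halman and G. Nannicini, *Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states*, SIAM J. Optimization, 29 (2019), pp. 1131–1163.

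[9] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Computer and System Sciences, 63 (2001).

[10] A. Juma, V. Kabanets, C. Rackoff, and A. Shpilka, *The black-box query complexity of polynomial summation*, Computational Complexity, 18 (2009).

[11] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, *Algebraic methods for interactive proof systems*, J. ACM, 39 (1992).

[12] E. Novak and K. Petras, *Optimal stochastic quadrature formulas for convex functions*, BIT, 34 (1994).

[13] M. C. Pullan, *An algorithm for a class of continuous linear programs*, SIAM J. Control and Optimization, 31 (1993).

[14] G. Rote, *The convergence rate of the sandwich algorithm for approximating convex functions*, Computing, 48 (1992).

[15] G. Weiss, *A simplex based algorithm to solve separated continuous linear programs*, Mathematical Programming, 115 (2008).

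[16] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017).

[17] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Mathematical Programming, 5 (1973), pp. 255–266.
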